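# SubTile: Near-Optimal Graph-Level Out-of-Distribution Detection from Task-Agnostic Substructures

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding et al. observed that out-of-distribution (OOD) graphs often contain communities unseen in training, and argued that such task-agnostic substructures are the key to detecting them. We prove a worst-case form of this thesis. The *assembly distance* of a test graph is the least number of edge edits needed to build it from the training graphs when copying is free. We show that every n-node graph has a polynomial-size family of communities, computed from that graph alone, which contains an O(log³ n)-optimal vocabulary for every training set. This yields a deterministic polynomial-time O(log⁴ N)-approximation of assembly distance, where N is the input size. It covers bounded-degree planar graphs and all port-labelled graphs, with no additive error and no bound on treewidth. The resulting detector, SubTile, handles sources generated from an unknown fragment library. Its sample size, and the entropy it requires of OOD graphs, are optimal up to polylogarithmic factors.

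## 1 Introduction

Graph models deployed in an open world meet inputs unlike their training data and should recognize them. Ding et al. [1] found that OOD graphs frequently contain communities absent from all in-distribution (ID) graphs. Their detector, SGOOD, extracts communities without reference to any task. It is trained on graphs whose communities have been dropped, sampled or substituted.

Their analysis concerns expressiveness relative to the Weisfeiler–Leman test, which leaves the motivating question open. Can substructures chosen without knowledge of the task measure how much of a graph is new? Counting unseen communities does not suffice. One edit makes a large community unseen, and the communities of two similar graphs need not line up.

We measure novelty by the operations behind SGOOD's augmentations: the number of edge edits needed to assemble the test graph from the training graphs, when anything already built can be copied. For strings, such distances are approximated by Lempel–Ziv parsing. That method uses a left-to-right order and phrases with two ends. A graph has no such order, its pieces can have long boundaries, and it has exponentially many pieces that might be worth reusing.

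In this paper we develop SubTile, which tiles the test graph with approximate copies of known pieces and repeatedly adds one of the graph's own communities to its vocabulary. Our contributions are:

- **Task-agnostic substructures suffice.** On all graphs, a fixed family of communities supports an assembly within O(log³ n) of optimal, whatever the training set (Theorem 3.1).
- **Novelty can be computed.** On bounded-degree planar graphs and on port graphs, SubTile is a polynomial-time O(log⁴ N)-approximation. To our knowledge, no polylogarithmic approximation was known for a copy-and-edit distance on graphs of unbounded treewidth.
- **Compressible data generalizes.** The leave-one-out scores of any dataset sum to at most its joint assembly cost, up to the same factor. This gives nearly tight detection guarantees (Theorem 4.1).

## 2 Preliminaries

Graphs are finite and simple. Every node and every end of an edge has a label, and isomorphisms preserve labels. In a *port graph*, the edge ends at each node have distinct labels. Examples are labelled grids of any dimension, circuits with numbered pins, and properly edge-coloured graphs. Port graphs may have any degree and may be expanders.

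We write ∂C for the set of edges with exactly one end in C. For node weights w, let w(C) = Σ_{u∈C} w(u).

**Graph-level OOD Detection.** Let T be the disjoint union of the training graphs and H a test graph with n ≥ 2 nodes. Let N be their total number of nodes. A detector computes a score and rejects H if the score exceeds a threshold.

**Assembly Distance.** An *assembly* starts from T and uses two kinds of moves.

- A *free* move duplicates a connected component, drops a component, or adds an isolated node.
- A *paid* move inserts or deletes one edge.

Let asm(H | T) be the least number of paid moves that produces a graph isomorphic to H. Intermediate graphs are unrestricted. Since isolated nodes are free, we assume that T contains one of each label in use.

Dropping or substituting a substructure costs only the boundary edges involved. Moreover, asm(· | T) is the largest isomorphism-invariant score that vanishes on T, never grows under a free move, and grows by at most one under a paid move.

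For connected G and H, asm(H | G) = 0 exactly when G ≅ H. Hence any efficient multiplicative approximation on all graphs would decide graph isomorphism.

**Matches.** A *match* from X to Y is an injective, label-preserving map f: D → V(Y), where D ⊆ V(X). It *keeps* an edge uv if u, v ∈ D and f(u)f(v) is an edge with the same end labels. Its cost is c(f) = Σ_{u∈D} c_f(u), where

c_f(u) = deg_X(u) + deg_Y(f(u)) − 2·#{kept edges at u}.

Thus c(f) counts unmatched edge ends on both sides, and c(f) ≥ |∂D|. Inclusion–exclusion on the edges at f(u) gives

c_{g∘f}(u) ≤ c_f(u) + c_g(f(u)).  (1)

A *ρ-finder* receives X, Y and nonnegative integer weights y on V(X). Among matches with y(dom f) > 0, it returns one that minimizes c(f)/y(dom f) within a factor ρ, or reports that there is none. Exhaustive search is a 1-finder.

## 3 The SubTile Method

**Solution Overview.** SubTile first extracts communities from H alone. It then maintains a tiling of H by matches into a vocabulary, which initially consists of T. In each round it selects the candidate that repairs the most mismatches per unit price. The total price is the OOD score.

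### 3.1 Task-Agnostic Communities

We use the following theorem of Räcke [2]. For a connected n-node graph, one can compute in polynomial time a distribution over polynomially many trees τ on its node set. Each tree edge η comes with a path in the graph joining its ends. Let cap(η) be the number of graph edges between the two sides of τ − η. Then every graph edge e satisfies

E_τ [ Σ_{η : e ∈ path(η)} cap(η) ] ≤ α, where 1 ≤ α = O(log n).  (2)

Apply this to each component of H and root the trees. Let τ_v be the set of descendants of v, including v. The *communities* of H are V(H), the sets τ_v, and the sets τ_v ∖ τ_x with x a proper descendant of v.

### 3.2 Tilings and Patching

A *tiling* is a partition of V(H) into tiles, each the domain of a match from H into a vocabulary graph. The *seam weight* of u is w(u) = c_f(u), where f is the match of its tile. Put s = w(V(H)) and

price(H[C]) = w(C) + |∂C|, price(T) = 0.

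The graph H[C] can be added to the vocabulary with at most price(H[C]) paid moves. For each tile D with match f, duplicate the target of f. Delete all edges at f(D ∩ C) except the images of kept edges inside C, and drop the other nodes of the duplicate. Then insert the missing edges of H[C]. Each move is charged to an unmatched edge end counted in w(C) or to a kept edge in ∂C. In particular, H is free once s = 0.

**Patching with a graph Y.** Start with y = w and call the finder on (H, Y, y). If it returns a match f with domain D and 4c(f) ≤ y(D), make D a new tile and remove its nodes from the other tiles. Then set y = 0 on D and repeat. Otherwise stop. Let gain(Y) be the total weight that was set to zero.

A new tile changes s by at most −y(D) + c(f) + 2|∂D| ≤ −y(D)/4, because y never exceeds the current seam weight. Hence

patching with Y decreases s by at least gain(Y)/4.  (3)

When patching stops, every match f into Y has y(dom f) ≤ 4ρ·c(f). So for any matches f_i into Y with disjoint domains, and w the seam weight before patching,

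gain(Y) ≥ Σ_i ( w(dom f_i) − 4ρ·c(f_i) ).  (4)

### 3.3 OOD Scoring

Start with one-node tiles matched to isolated nodes, so that s = 2|E(H)|. While s > 0:

1. For each *candidate* Y, namely T or H[C] for a community C, compute price(Y). Compute gain(Y) by a trial patching.
2. Among candidates of positive gain, select one minimizing price(Y)/gain(Y).
3. Pay for Y, add it to the vocabulary, and patch with it.

Let Score(H | T) be the total paid. By (4) applied to the identity match, the candidate H has gain s and price s, so step 2 is always possible. By (3), there are at most n² rounds.

### 3.4 Theoretical Analysis

**Theorem 3.1.** *Let G_1, …, G_r be graphs with at most n nodes each, and let T be any graph. Let T_j be the disjoint union of T and all G_i with i ≠ j. With a ρ-finder, Score(G_j | T_j) ≥ asm(G_j | T_j) for each j, and*

Σ_j Score(G_j | T_j) ≤ O(ρ log³ n) · asm(G_1 ⊔ … ⊔ G_r | T).

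*If all inputs are port graphs, or all are planar with degree at most a constant Δ, then SubTile runs in deterministic polynomial time with ρ = O(log N), where N is the total number of nodes. In these cases, taking r = 1,*

asm(H | T) ≤ Score(H | T) ≤ O(log³ n · log N) · asm(H | T).

*Proof.* The lower bound holds because SubTile constructs an assembly. For the upper bound, Lemma 3.3 extracts a lineage for each G_j from an optimal joint assembly. Lemma 3.5 bounds the score of any graph with a lineage. Lemmas 3.7 and 3.8 supply the finders. ∎

A lineage sends each node to another copy of itself. For σ: V(H) → V(H ⊔ T), the iterate σ^i(u) is defined when u, σ(u), …, σ^{i−1}(u) all lie in H.

**Definition 3.2 (Lineage).** A *k-lineage* of H over T is a match σ from H to H ⊔ T with domain V(H) such that:

- **(L1)** c(σ) ≤ k.
- **(L2)** For each integer M ≥ 1 there is F ⊆ E(H) with |F| ≤ kM and the following property. Whenever 1 ≤ i ≤ M and σ^i(u) ∈ V(H), the nodes u and σ^i(u) lie in different components of H − F.

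**Lemma 3.3.** *Let κ = asm(G_1 ⊔ … ⊔ G_r | T). Each G_j has a k_j-lineage over T_j, with Σ_j k_j ≤ 4κ.*

*Proof.* Normalize an optimal assembly as follows. First duplicate T, and never edit the original. Create isolated nodes by duplicating those of T. Postpone all drops to the end, where T ⊔ G_1 ⊔ … ⊔ G_r remains. Orient each edge arbitrarily when it first appears, and let duplicates inherit the orientation.

*Lists.* We keep the nodes in ordered lists, and likewise the edges. Initially, each node and each edge of T forms its own list.

- A duplicated node or edge is placed immediately after its original.
- An inserted edge starts a new list.
- A deleted edge is removed, and its list is split there.
- Dropped nodes and edges are removed without splitting.

Empty lists are discarded. Duplications and drops act on whole components, so every move preserves the following invariant:

(∗) If edge (u′, v′) immediately follows edge (u, v), then u′ immediately follows u, v′ immediately follows v, and the labels agree.

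Call an edge list *fresh* if it does not begin in T. Call it *truncated* if some end of its last edge is not last in its node list. Initially there are no such lists. A paid move increases each count by at most one, and a duplication changes neither. Drops do not increase them either. Indeed, by (∗), if the trailing edges of an untruncated list are dropped, so are all successors of the ends of its new last edge. Thus at the end at most κ lists are fresh and at most κ are truncated.

Every node list begins with its only node of T. For u outside T, let σ(u) be its predecessor. This map is injective and preserves labels. Let a_j be the number of fresh lists that begin in G_j. Let b_j count the ends of last edges of truncated lists that lie in σ(V(G_j)). Put k_j = 2a_j + b_j, so that Σ k_j ≤ 4κ. We show that σ restricted to G_j is a k_j-lineage.

*Property (L1).* By (∗), an edge of G_j is kept unless it begins a fresh list. An edge at σ(u) is the image of a kept edge at u unless it ends a truncated list. So the cost is at most k_j.

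*Property (L2).* Let x precede u in a node list, and let t(x, u) be the duplication at which their ancestries split. The later descendants of any node form an interval starting at that node. So at move t(x, u), the ancestor of x is in the original component and the ancestor of u is in the duplicate.

Two edges (x, x′) and (u, u′) of one list descend from a common edge. The duplication that splits their ancestries splits both pairs of ends, so t(x, u) = t(x′, u′).

Let F consist of the edges of G_j that are among the first M edges of a fresh list beginning in G_j. Then |F| ≤ k_j M. Suppose that u, σ(u), …, σ^i(u) lie in G_j, where 1 ≤ i ≤ M, and that uv is an edge outside F. By induction using (∗), the edge uv has i predecessors, all in G_j. The i-th is σ^i(u)σ^i(v). So v satisfies the same supposition, and

t(σ^i(u), u) = t(σ^i(v), v).

If a path in G_j − F joined u to x = σ^i(u), we would get t(x, u) = t(σ^i(x), x). At that move, the ancestor of x would lie both in the original and in the duplicate, which is impossible. ∎

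Next, we show that the communities can imitate the unknown cut F.

**Lemma 3.4.** *For every F ⊆ E(H), the set V(H) can be partitioned into units U, each inside a component of H − F and inside a community C_U, such that*

Σ_U |∂U| ≤ 2α|F| and Σ_U |∂C_U| ≤ 2α|F|.

*Moreover, each node lies in C_U for at most h = 1 + log₂ n units U.*

*Proof.* Treat each component of H separately. For a tree τ, let J be the set of tree edges whose paths meet F. By (2), some τ has Σ_{η∈J} cap(η) ≤ α|F|. The units are the components of τ − J. Each lies inside a component of H − F.

Join each internal node of τ to a child with the most descendants. This partitions τ into *heavy paths*, and a path descending from the root meets at most h of them. For a unit U with top node v, follow the heavy path down from v to its first node x outside U. Put C_U = τ_v ∖ τ_x, or C_U = τ_v if there is no such x. Then U ⊆ C_U.

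The boundary of a node set is at most the total capacity of the tree edges leaving it. The tree edges leaving U or C_U belong to J and touch U. Each edge of J touches two units, which gives both sums.

Finally, let z ∈ C_U. The path from the root to z meets the heavy path through the top node of U, and their last common node lies in U. So that heavy path determines U, and there are at most h choices. ∎

**Lemma 3.5.** *If H has a k-lineage over T, then Score(H | T) = O(ρk log³ n).*

*Proof.* We claim that in every round some candidate of positive gain satisfies

price/gain ≤ 1280ραhk/s.  (5)

Given (5) and (3), a round that reduces s to s′ costs O(ραhk)·(s − s′)/s. These fractions sum to at most Σ_{i≤n²} 1/i = O(log n), which proves the lemma.

To prove (5), let M = ⌊s/(80ραk)⌋, or M = n if k = 0. If M = 0, the candidate H satisfies (5), so assume M ≥ 1. By (1) and the injectivity of σ,

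c_{σ^i}(u) ≤ Σ_{j<i} c_σ(σ^j(u)), and Σ_u Σ_{j<M} c_σ(σ^j(u)) ≤ kM,  (6)

where undefined terms are omitted. Let A_i = {u : σ^i(u) ∈ V(T)} and A = A_1 ∪ … ∪ A_M. We consider two cases.

*Case (1): w(A) ≥ s/2.* This includes k = 0, since σ has no cycles by (L2), and so A = V(H) when M = n. The sets A_i are disjoint. Restricting σ^i to A_i loses no kept edge at these nodes, since no edge joins T to H. By (6), these matches into T have total cost at most kM. So (4) gives gain(T) ≥ s/2 − 4ρkM > 0, at price zero.

*Case (2): w(A) < s/2.* Take F from (L2) and the units from Lemma 3.4. For each unit U and 1 ≤ i ≤ M, let f_{i,U} be the restriction of σ^i to {u : σ^i(u) ∈ U}, regarded as a match into H[C_U].

For fixed U, these M domains are disjoint. Otherwise U would contain some x together with σ^j(x), where 1 ≤ j < M, contrary to (L2).

Each node outside A lies in exactly one domain for each i. The domains therefore have total weight at least Ms/2.

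The restriction loses only kept edges whose images lie in ∂U, and passing to H[C_U] does not increase degrees. So for fixed i,

Σ_U c(f_{i,U}) ≤ kM + 2 Σ_U |∂U| ≤ 5αkM.

Now (4) and Lemma 3.4 give

Σ_U gain(H[C_U]) ≥ Ms/2 − 20ραkM² ≥ Ms/4,

Σ_U price(H[C_U]) ≤ hs + 2αkM ≤ 2hs.

Hence some H[C_U] has positive gain and ratio at most 8h/M. Since M ≥ s/(160ραk), this proves (5). ∎

Every round is compared with the same lineage, iterated to a depth suited to the current s. This is why the approximation losses add across rounds instead of multiplying.

### 3.5 Finding Matches Efficiently

Both finders reduce to one problem. Let Π be a graph on ν ≥ 2 nodes with nonnegative weights y, nonnegative penalties a, and a set of *conflicting* pairs of distinct nodes. For a node set Z, put b(Z) = a(Z) + |∂Z|.

**Lemma 3.6.** *The minimum of b(Z)/y(Z) over conflict-free sets with y(Z) > 0 can be approximated within O(log ν) in polynomial time.*

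*Proof.* Solve the following linear program over z ≥ 0 and pseudometrics d on V(Π):

minimize Σ_p a_p z_p + Σ_{pq∈E(Π)} d(p, q),

subject to Σ_p y_p z_p = 1, d(p, q) ≥ |z_p − z_q| for all pairs, and d(p, q) ≥ z_p + z_q for conflicting pairs.

Its value μ is at most the optimal ratio, as z = 1_Z/y(Z) and d(p, q) = |z_p − z_q| are feasible.

We use region growing [3]: given edge lengths of total ℓ and any R > 0, a graph on at most ν nodes can be partitioned in polynomial time into parts of diameter at most R by cutting O(log ν)·ℓ/R edges.

For t > 0, let V_t = {p : t ≤ z_p < 2t}. There are O(ν) distinct such sets. Partition each nonempty Π[V_t], with lengths d and R = min_{p∈V_t} z_p ≥ t. Conflicting nodes of V_t are at distance at least 2R, so all parts are conflict-free.

Integrate over t, noting that p ∈ V_t exactly when z_p/2 < t ≤ z_p. Then ∫ y(V_t) dt = 1/2 and ∫ b(V_t) dt ≤ 3μ/2. Since ∫_{z/2}^{z} dt/t = ln 2, the number of edges cut inside V_t integrates to O(μ log ν). So some part has ratio O(μ log ν). ∎

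**Lemma 3.7.** *Port graphs have a polynomial-time O(log N)-finder.*

*Proof.* The nodes of Π are the pairs (u, x) ∈ V(X) × V(Y) with equal labels, with weight y(u). Join (u, x) to (v, x′) when uv and xx′ are edges with the same end labels. Two pairs conflict if they share a coordinate. Set

a(u, x) = deg_X(u) + deg_Y(x) − 2·deg_Π(u, x),

which is nonnegative by the port property. Conflict-free sets Z are exactly the matches, and their cost is a(Z) + 2|∂Z|. Apply Lemma 3.6. ∎

Planar graphs have no ports, so we use the rigidity of their 3-connected parts. A *core* of X is a set K of at least four nodes such that each component of X − K has at most two neighbours in K, and the *torso* X⟨K⟩ is 3-connected. The torso is X[K] with an edge added between the two neighbours of each component that has two. We use three classical facts.

- Every graph has a tree decomposition, computable in polynomial time, in which adjacent bags share at most two nodes and each bag is a core or has at most three nodes [4].
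- The cyclic orders of neighbours in a plane drawing of a 3-connected graph are unique up to reversing all of them [5].
- Isomorphisms of labelled bounded-degree graphs can be found in polynomial time [6].

A graph contains a subdivision of each of its torsos. So no two nodes of a core can be separated by deleting at most two other nodes.

**Lemma 3.8.** *Planar graphs of degree at most a constant Δ have a polynomial-time O(log N)-finder.*

*Proof.* Constants may depend on Δ. The finder generates two kinds of matches and returns the best.

*Small matches.* Delete at most 8Δ edges from each of X and Y in all possible ways. Record one isomorphism for each isomorphic pair of resulting components. Suppose a match has cost at most 8Δ and its kept edges connect its domain. Then we record a match with the same domain and no larger cost.

*Rigid matches.* Take cores K and K′ from the decompositions of X and Y. Fix the cyclic orders of X⟨K⟩ and try both choices for Y⟨K′⟩.

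For u ∈ K, let X_u be induced by u and the components of X − K attached only to u. For a torso edge uv, let X_{uv} be induced by u, v and the components attached to both. Use the same notation in Y. Let W_u consist of u and all components attached to u.

A node of Π is a triple (u, x, θ), with weight y(W_u), satisfying these conditions:

- u ∈ K, x ∈ K′, and θ is a bijection between their torso neighbourhoods that preserves cyclic order.
- X_u ≅ Y_x by a map with u ↦ x.
- For each torso neighbour v of u, X_{uv} ≅ Y_{xθ(v)} by a map with (u, v) ↦ (x, θ(v)).

Join (u, x, θ) to (v, x′, θ′) if θ(v) = x′ and θ′(u) = x. One value determines θ′, so there is at most one such neighbour for each v. The penalty of a triple is the torso degree of u minus its degree in Π. Triples conflict if they share u or x.

For a conflict-free Z, combine the isomorphisms belonging to its nodes and its internal edges. This is a match of cost at most 2Δ·b(Z). There remain b(Z) incidences between a triple of Z and an unused torso edge uv. For each, the isomorphism on X_{uv} is a separate match of cost at most 4Δ.

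Together these matches cover the sets W_u of Z, and each node of X lies in at most two such sets. So one of the matches has ratio at most 12Δ times that of Z. We record them for the set Z returned by Lemma 3.6.

*Comparison with the optimum.* Let f be an optimal match, and let P be its domain together with the kept edges. Cost and weight add over the components of P, so we may assume that P is connected. Call u a *terminal* if c_f(u) > 0. There are t ≤ c(f) terminals. If t = 0, a small match is optimal, so assume t ≥ 1.

In the tree decomposition of P, mark one bag containing each terminal. Also mark the branching bags of the subtree that these span. At most 2t bags are marked, and each unmarked component of the tree adjoins at most two of them. An *exit* of a marked bag is an incident tree edge leading toward another marked bag. There are at most 4t exits.

Let B consist of the terminals, the marked bags with at most three nodes, and the nodes shared across exits. Then |B| ≤ 15t. Also Σ_Q |Q ∩ B| ≤ 9t over the marked cores Q, since a node of Q ∩ B is either shared across an exit of Q or is a terminal for which Q was marked.

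Each node of B, taken alone, is the domain of a small match. The graph P − B has at most Δ|B| components. A component that meets no marked bag occurs within one unmarked component of the tree, so it has at most four neighbours in P. The restriction of f to it costs at most 8Δ, so it too is the domain of a small match.

Now let Q be a marked core of P. No two of its nodes can be separated in X by at most two others. So any two share a bag of the decomposition of X. By the Helly property of subtrees, Q lies in one bag, which is a core K. Similarly, f(Q) lies in a core K′.

Let u ∈ Q ∖ B. A component of P − Q attached to u lies beyond a tree edge that is not an exit, so it contains no terminal. It is therefore a component of X − Q. It contains no node of K, because at most two nodes separate it from the rest of Q. Since u is not a terminal either, its torso neighbours and the graphs X_u and X_{uv} are the same for (X, K) as for (P, Q). The same holds at f(u) in Y.

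Draw X⟨K⟩ and P⟨Q⟩ inside one plane drawing of X, representing each torso edge at a node of Q ∖ B by the same path in both. Their cyclic orders then agree on Q ∖ B. Do the same in Y. By uniqueness of the cyclic orders, f either preserves all these orders or reverses all of them.

So for one choice of orientation, f defines a conflict-free set Z_Q with one triple for each u ∈ Q ∖ B, and b(Z_Q) ≤ Δ|Q ∩ B|. Its sets W_u cover every component of P − B that meets Q.

The small matches above and the sets Z_Q thus have total weight at least y(dom f). Their costs and b-values sum to O(t). One of them has ratio O(c(f)/y(dom f)), and Lemma 3.6 loses a further factor O(log N). ∎

## 4 Detection Guarantees

**Setup.** Training and test graphs are connected, have at most n nodes, and use an alphabet of size at most n. They all belong to one of the two classes in Theorem 3.1.

An ID distribution is an *(L, k)-source* if there is a library graph Λ with

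asm(Λ | ∅) ≤ L and E[asm(G | Λ)] ≤ k.

Any collection of fragments with L edges in total is such a library. The fragments may be cut, nested and reused by an arbitrary process, and the detector knows neither the library nor the process. A distribution has *min-entropy* at least ℓ if every isomorphism class has probability at most 2^{−ℓ}.

**Theorem 4.1.** *Let k ≥ 1 and 0 < δ < 1. Draw m ≥ max(1, L/k) independent training graphs from an (L, k)-source. There is a threshold λ = O(k log⁴(mn)/δ), depending only on k, m, n and δ, at which SubTile does the following in polynomial time.*

1. *It rejects a fresh ID graph with probability at most δ.*
2. *For every training set, it accepts with probability at most δ a graph from any OOD distribution of min-entropy at least Ck log⁵(mn)/δ, where C is a constant.*

*Conversely, let ℓ ≤ n be a positive integer. Suppose that some detector has both error probabilities at most 1/4, for all (L, k)-sources and all OOD distributions of min-entropy at least ℓ. Then ℓ > k and m ≥ ⌊L/ℓ⌋/2.*

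*Proof.* For (1), let G_1, …, G_{m+1} be independent ID graphs. Building Λ once and copying it gives

asm(G_1 ⊔ … ⊔ G_{m+1} | ∅) ≤ L + Σ_j asm(G_j | Λ).

The m + 1 leave-one-out scores are identically distributed. By Theorem 3.1, each has mean at most O(log⁴(mn))·(k + L/(m+1)) = O(k log⁴(mn)). Markov's inequality gives (1) for a suitable λ ≥ 1.

For (2), we count the accepted graphs. Each has an assembly with at most λ paid moves in which all components have at most n nodes, because those used by SubTile are subgraphs of its inputs. Initially there are at most m + n isomorphism types of components, and a paid move creates at most two more.

A paid move is specified by two nodes of earlier types, whether they lie in the same copy, and two end labels. The test graph is one of the resulting types. So for λ ≤ n², at most 2^{O(λ log(mn))} graphs are accepted. For larger λ, this bound already covers all graphs. The min-entropy assumption gives (2).

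For the converse, let 𝒬 be uniform on the 2^ℓ paths with ℓ binary-labelled nodes and edge ends labelled "left" and "right". These graphs belong to both classes. If ℓ ≤ k, then 𝒬 is itself an (L, k)-source, and no detector separates it from itself.

Next, suppose q = ⌊L/ℓ⌋ ≥ 1. Form a library of q independent samples from 𝒬, and let the ID source output a uniformly chosen entry. With probability at least 1 − m/q, the test entry was not chosen in training. Given this event, and averaged over the library, the test graph is an independent sample from 𝒬. So for some library the two error probabilities sum to at least 1 − m/q, which forces m ≥ q/2. ∎

## 5 Related Work

**Graph Out-of-distribution Detection.** SGOOD [1] supplies the hypothesis studied here and the operations that motivate our distance. Noble and Cook [7] earlier proposed compression by substructures as a heuristic anomaly score. Newman and Sohler [8] showed that local statistics determine bounded-degree hyperfinite graphs up to εn edits. Dahan et al. [9] approximate edit distance within additive εn² on graphs of bounded VC dimension. Our guarantee concerns a distance with copying and is multiplicative, so it applies even when the distance is constant.

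**Compression Distances.** The closest results are for strings. They include Ziv–Merhav cross-parsing [10], approximation of edit distance with block copies [11], and logarithmic approximation of the smallest grammar [12], later extended to trees [13]. Assemblies resemble collage systems [14], which also allow pieces to be cut out.

Beyond strings and trees, Romana et al. [15] study repetitiveness measures in two dimensions, and Winslow [16] proves polynomial inapproximability of the smallest superpolyomino. Siebert et al. [17] relate the molecular assembly index to graph grammars. Our model allows deletions and charges for every edge, so it differs from both the assembly index and the smallest graph grammar.

**Techniques.** The communities come from Räcke's trees [2] and the standard heavy-path decomposition. The predecessor map in Lemma 3.3 resembles a bidirectional macro scheme [18], and its cost bound parallels the doubling of a Steiner tree into a tour. The harmonic sum in Lemma 3.5 is that of greedy set cover. Lemmas 3.6 and 3.7 adapt region growing [3] in the spirit of algorithms for unique games [19], and the marking in Lemma 3.8 is that of protrusion decompositions. The new steps are the separation property (L2) and its use to find a profitable community in every round.

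## 6 Conclusion

Communities extracted from a test graph alone suffice to measure its assembly distance from any training set within a polylogarithmic factor. On bounded-degree planar graphs and port graphs, this gives a polynomial-time detector with nearly optimal sample complexity.

The score measures new structure, so it need not detect a change in the frequencies of familiar fragments. The algorithm is not tuned for practice, and we report no experiments. It remains open whether modularity communities can replace Räcke's, and whether the degree bound can be removed for planar graphs.
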